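# Learning Deep Kernels from Mini-Batches Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep and recurrent kernels are learned by maximizing the marginal likelihood of a Gaussian process. This objective is not a sum over data points, and its mini-batch versions are biased. We determine when training from random batches of $m$ out of $n$ points is possible, and what it costs. A mini-batch loss with uniformly small bias exists if and only if $m\gtrsim n^{1/2}$. Its optimal second moment is $\exp(\Theta(n/m))$, attained by a closed-form expression. An arbitrary algorithm that sees only the kernel matrices and targets of its batches can succeed if and only if $m\gtrsim n^{1/3}$. It needs $\exp(\widetilde\Theta(\sqrt{n/m}))$ batches, and polynomially many suffice if and only if $m\gtrsim n/\log n$. The upper bounds hold for all bounded kernels and targets. They rest on an identity by which averaged determinants of small batches reveal what a much larger batch would show.

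## 1. Introduction

Neural networks are trained on large datasets because a small random batch gives a useful estimate of the training objective. Placing a Gaussian process (GP) on top of a network provides predictive uncertainty, but it takes this property away. The objective now contains the inverse and the determinant of a matrix that couples all of the data.

Al-Shedivat et al. (2017) met this obstacle when learning kernels with recurrent structure, for which they found stochastic updates to be important. Their solution is *semi-stochastic*: the weights are updated on mini-batches, with the help of a full kernel matrix that is refreshed periodically. It is natural to ask whether the full matrix can be dropped. The marginal likelihood of a batch is a biased surrogate, but a better loss or a better optimizer might remove the bias.

In this paper, we answer this question for all losses and all optimizers. There are three critical batch sizes, each determined up to a constant factor. Below $n^{1/3}$, even infinitely many batches cannot tell which of two kernels is better. Below $n^{1/2}$, no average of batch losses approximates the objective. Below $n/\log n$, training takes superpolynomially many batches. Each threshold is attained by an explicit method, with no assumption on the spectrum of the kernel or the correctness of the model.

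We first formalize the problem and review earlier work. We then describe the methods and state the results informally. The appendices contain formal statements and complete proofs.

## 2. Background

We consider $n$ input sequences $\bar x_i$ with scalar targets $y_i$.

**Deep kernels.** A recurrent network $\phi_w$ and a base kernel $k$ define the matrix $K_{ij}=k(\phi_w(\bar x_i),\phi_w(\bar x_j))$. With noise variance $\sigma^2$, the training objective per data point is

$$
\mathcal L(K,y)=\frac1n\Big[y^\top(K+\sigma^2I)^{-1}y+\log\det(K+\sigma^2I)\Big].
$$

An *instance* is a positive semidefinite $K$ with $K_{ii}\le1$, together with targets $|y_i|\le1$. We write $K=XX^\top$ and call the rows $v_i^\top$ of $X$ the features.

We fix $\sigma\in(0,1]$ and an accuracy $\varepsilon\in(0,10^{-3}]$. The positive constants $c,C$ depend only on these and may change between occurrences. Throughout, $n$ exceeds such a constant.

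**Batches.** A batch $B$ consists of $m$ distinct uniformly random indices, in random order. It has kernel matrix $K_B$ and targets $y_B$. We write $R=n/m$.

A batch can be *resampled* into $m$ independent uniform points. Draw $m$ independent labels from $\{1,\dots,n\}$, and assign the batch points to the distinct labels in order of first appearance.

**Mini-batch losses.** A mini-batch loss is a possibly randomized function $\ell(K_B,y_B)$ such that $|\mathbb E\ell-\mathcal L|\le\varepsilon$ on every instance. It may depend on $n$. Let $V^*(n,m)$ be the infimum over such losses of the worst-case value of $\mathbb E\ell^2$, with $V^*=\infty$ if none exists.

**Fully stochastic training.** Let $\{K(w)\}_{w\in\mathcal W}$ be a family of kernels. At each step, a *fully stochastic* algorithm receives a fresh independent batch. It sees $y_B$ and the entire map $w\mapsto K_B(w)$, including any derivatives, but not the indices or raw inputs. Its memory and computation are unlimited. This covers every optimizer applied to every function of the batch kernel matrices and targets.

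The algorithm succeeds if, with probability at least $2/3$, it returns a $w$ whose objective is within $\varepsilon$ of the minimum. Let $T^*(n,m)$ be the least number of batches that guarantees success whenever $|\mathcal W|=2$. Our upper bounds also cover larger families.

## 3. Related work

Many stochastic GP methods carry a description of the whole dataset between steps. This may be a variational posterior (Hensman et al., 2013; Wilson et al., 2016), a delayed kernel matrix (Al-Shedivat et al., 2017), or auxiliary variables in a finite-dimensional feature space (Shoham and Avron, 2025).

The closest work on fully stochastic training is by Chen et al. (2021). They analyze stochastic gradient descent on the batch marginal likelihood. They learn the signal and noise variances of a correctly specified model with prescribed eigenvalue decay, up to an error that shrinks with $m$. Chang and Sung (2026) assume a similar decay of the bias in their analysis of deep GPs. Our results show that no such decay holds uniformly over kernels and datasets, for any loss.

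Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) prove lower bounds on kernel evaluations. These cannot exceed $n^2$, since the algorithm may read the whole matrix. Kong and Valiant (2017) and Ameli et al. (2025) estimate spectra from subsamples. The scale $n/\log n$ is familiar from estimating the number of distinct elements from one sample (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2019). We borrow polynomial approximation and moment matching from that literature. Its random constructions do not suffice here, because we need two *fixed* datasets that remain indistinguishable over superpolynomially many batches.

Several other ingredients have precedents. Our lower bound for losses embeds the OR function in a GP, and follows the degree and weight bounds for OR (Nisan and Szegedy, 1994; Servedio et al., 2012; Bogdanov and Williamson, 2017). Expectations of determinants under rank-one updates are exploited by Marcus et al. (2015), and with a Poisson sample size by Dereziński et al. (2020). Alternating weights on squares appear in Špalek (2008). Polynomials with small integer coefficients and a high-order zero are studied by Borwein et al. (1999). Hiding one sample among many is the principle of amplification by shuffling (Erlingsson et al., 2019).

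## 4. Learning kernels from mini-batches

Both terms of $\mathcal L$ are determined by the functions

$$
f(t)=\tfrac1n\,y^\top e^{-tK}y,\qquad h(t)=\tfrac1n\operatorname{tr}e^{-tK}.
$$

It is enough to know them up to a time of order $1/d$, provided that we know them to precision $e^{-Cd}$ (Lemma 1). The task is therefore to reach as large a time as possible with one batch.

### 4.1 Optimization

Let $L_B$ be the strictly lower triangular part of $K_B$. One pass of stochastic gradient descent for least squares through the batch amounts to solving a system with $I+L_B$. In expectation, it follows $e^{-tK}$ up to time $1/R$. This gives a loss in closed form.

> **Algorithm 1: One-pass loss.** Resample the batch and return
> $$\ell=\gamma+\sum_{j=1}^m\alpha_j\,(y_B)_j\big[(I+L_B)^{-1}y_B\big]_j+\sum_{j=1}^m\beta_j\big[(I+L_B)^{-1}K_B\big]_{jj}.$$
> The weights depend only on $n,m,\sigma,\varepsilon$ and are constructed in Appendix B.

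Given the weights, this costs $O(m^3)$ operations, like the usual batch likelihood.

**Theorem 1 (informal).** *A mini-batch loss exists if and only if $m\gtrsim\sqrt n$. In that range $V^*=\exp(\Theta(n/m))$, and Algorithm 1 attains this order. The lower bounds hold already for an RBF kernel on a one-dimensional embedding.*

**Averaging before taking logarithms.** An algorithm can do better by combining batches nonlinearly. If $B$ consists of a Poisson number of independent points, with mean $np$, then

$$
\mathbb E\det(I+L_B-zK_B)=\det\big(I-z(I-e^{-pK})\big).\tag{1}
$$

The first $r$ Taylor coefficients of the logarithm of the right side determine $\operatorname{tr}e^{-rpK}$. We thus reach the same time as a batch $r$ times larger.

> **Algorithm 2: Determinant averaging for $\operatorname{tr}e^{-tK}$.**
> 1. For each of $T$ resampled batches, draw $J\sim\mathrm{Poisson}(nt/r)$. Form the polynomial $\det(I+L_B-zK_B)$ on the first $J$ points, or the zero polynomial if $J>m$.
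> 2. Let $\widehat F$ be the average, and expand $\log\widehat F(z)=\mathrm{const}-\sum_{k\ge1}\hat\mu_kz^k/k$.
> 3. Return $n+\sum_{k=1}^r(-1)^k\binom rk\hat\mu_k$.

Extracting $r$ coefficients costs a factor $(Cm/r)^{2r}$ in the number of batches, and extrapolation costs $e^{CR/r}$. Balancing the two gives the exponent

$$
\Phi=\min\Big\{R,\ \sqrt{R\log(m^3/n)}\Big\}.
$$

**Theorem 2 (informal).** *Fully stochastic training is possible if and only if $m\gtrsim n^{1/3}$. In that range, $\exp(O(\Phi))$ batches suffice and $\exp(\Omega(\sqrt R))$ are necessary. For $m\ge n^{1-c}$, the optimal number is $\exp(\Theta(\Phi))$.*

### 4.2 Scalability

The table gives the orders of growth.

| Batch size | $\log V^*$ | $\log T^*$ |
|---|---|---|
| $m\le cn^{1/3}$ | $\infty$ | $\infty$ |
| $Cn^{1/3}\le m\le c\sqrt n$ | $\infty$ | between $\sqrt R$ and $\sqrt{R\log n}$ |
| $C\sqrt n\le m\le n^{1-c}$ | $R$ | between $\sqrt R$ and $\sqrt{R\log n}$ |
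| $n^{1-c}\le m\le n/\log n$ | $R$ | $\sqrt{R\log n}$ |
| $n/\log n\le m\le cn$ | $R$ | $R$ |

In particular, $T^*$ is polynomial in $n$ exactly when $m=\Omega(n/\log n)$. A method that is correct for all kernels, uses much smaller uniform batches and takes polynomially many steps must use information beyond the batch kernel matrices and targets. The delayed full matrix of Al-Shedivat et al. is one source of such information.

The sharp lower bounds of Theorem 2 use a linear base kernel. Proposition 1 gives a weaker bound for the RBF base kernel. With about $\log^2n$ embedding dimensions, it is still superpolynomial whenever $m\le n/\log^9n$.

## 5. Discussion

We located the batch sizes at which the marginal likelihood becomes identifiable from batches, becomes an average of batch losses, and becomes learnable from polynomially many batches.

Several questions remain. For intermediate batch sizes, our bounds on $\log T^*$ differ by a factor of up to $\sqrt{\log n}$. The constants are not optimized, and the $c$ in $n^{1-c}$ is very small. The upper bounds count batches, and do not address the cost of searching a nonconvex family of networks.

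The lower bounds concern worst-case data and independent uniform batches. They leave room for nearest-neighbor batches and for distributional assumptions. It would be useful to find conditions on a learned embedding that exclude the hard instances and are preserved during training.

## Appendix A. Extrapolating the marginal likelihood

**Lemma 1.** *There is a constant $C_0$ with the following property. For $0<\tau\le\varepsilon/16$ and $d=\lceil C_0/\sqrt\tau\rceil$, there are numbers $a_j,b_j$ with $\sum_j(|a_j|+|b_j|)\le e^{Cd}$ such that every instance satisfies*

$$
\Big|\mathcal L-\sum_{j=0}^d\big(a_jf(j\tau)+b_jh(j\tau)\big)\Big|\le\varepsilon/4.
$$

*The same bound holds if each $f(j\tau)$ is replaced by the average of $f$ over $[j\tau,(j+1)\tau]$.*

**Proof.** We use the standard approximation of monomials (see Sachdeva and Vishnoi, 2014). Let $D_s$ be a sum of $s$ independent random signs, and let $T_k$ be the Chebyshev polynomials. Their recurrence gives $z^s=\mathbb E\,T_{|D_s|}(z)$. Put

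$$P_s=\mathbb E\big[T_{|D_s|}\mathbf 1\{|D_s|\le d\}\big].$$

The absolute values of its coefficients sum to at most $3^d$. By Hoeffding's inequality, $|P_s(z)-z^s|\le2e^{-d^2/2s}$ on $[0,1]$.

With $\alpha=\sigma^2\tau$, let $a_j,b_j$ be the coefficients of

$$
a(z)=\tau\sum_{s\ge1}e^{-\alpha s}P_s(z),\qquad b(z)=\log\sigma^2+\sum_{s\ge1}e^{-\alpha s}\,\frac{1-P_s(z)}s.
$$

The bound on the coefficients follows from $1/\alpha\le Cd^2$.

Take $z=e^{-\tau\lambda}$ with $\lambda\ge0$. With $z^s$ in place of $P_s$, the two series are Riemann sums for

$$
\int_0^\infty e^{-(\sigma^2+\lambda)t}\,dt=\frac1{\sigma^2+\lambda},\qquad\int_0^\infty e^{-\sigma^2t}\,\frac{1-e^{-\lambda t}}t\,dt=\log\Big(1+\frac\lambda{\sigma^2}\Big).
$$

Both integrands decrease, so the errors are at most $\tau$ and $\tau\lambda$.

To restore $P_s$, use $\alpha s/2+d^2/4s\ge d\sqrt{\alpha/2}$ and $e^{-d^2/4s}\le4s/d^2$. The additional errors are at most

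$$
4\sigma^{-2}e^{-d\sqrt{\alpha/2}}\quad\text{and}\quad16(\alpha d^2)^{-1}e^{-d\sqrt{\alpha/2}}.
$$

Each is at most $\varepsilon/32$ for large $C_0$. Now apply the scalar bounds to the eigenvalues of $K$, using $|y|^2\le n$ and $\operatorname{tr}K\le n$.

Averaging $f$ multiplies $a(z)$ by $(1-z)/(\tau\lambda)$. This factor lies in $[0,1]$ and is at least $1-\tau\lambda/2$, so it adds at most $\tau/2$ to the error. The total is at most $5\tau/2+\varepsilon/16<\varepsilon/4$. ∎

## Appendix B. Mini-batch losses

**Lemma 2.** *Index the points of a resampled batch by $j=1,\dots,m$. Put $\xi=(I+L_B)^{-1}y_B$ and $s_j=[(I+L_B)^{-1}K_B]_{jj}$. Then*

$$
\mathbb E[y_j\xi_j]=\tfrac1n\,y^\top(I-K/n)^{j-1}y,\qquad\mathbb E\Big[1-\tfrac1n\sum_{i\le j}s_i\Big]=\tfrac1n\operatorname{tr}(I-K/n)^j.
$$

*Moreover, $|s_j|\le1$ and $\sum_j(y_j-\xi_j)^2\le m$ for every batch.*

**Proof.** Let $w_j=\sum_{i\le j}\xi_iv_i$. The triangular system says that $\xi_j=y_j-v_j^\top w_{j-1}$. Point $j$ is independent of $w_{j-1}$, so the full residual vector satisfies

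$$y-X\mathbb Ew_j=(I-K/n)(y-X\mathbb Ew_{j-1}).$$

This gives the first identity. Since $|v_j|\le1$,

$$|w_j|^2\le|w_{j-1}|^2+y_j^2-(y_j-\xi_j)^2.$$

Summing gives the last claim, which is the energy inequality of Hassibi et al. (1996).

Let $\Pi_0=I$ and $\Pi_j=(I-v_jv_j^\top)\Pi_{j-1}$. These matrices are contractions, and $I-\Pi_j=\sum_{i\le j}v_i(v_i^\top\Pi_{i-1})$. Hence the rows $v_j^\top\Pi_{j-1}$ form the matrix $(I+L_B)^{-1}X_B$. It follows that

$$
s_j=v_j^\top\Pi_{j-1}v_j,\qquad I-\Pi_m=X_B^\top(I+L_B)^{-1}X_B.\tag{2}
$$

Thus $|s_j|\le1$ and $\mathbb Es_j=\operatorname{tr}[(K/n)(I-K/n)^{j-1}]$. These expectations telescope. ∎

For all lower bounds we take $\sigma=1$. The general case follows by passing to $(\sigma^2K,\sigma y)$, which shifts $\mathcal L$ by $\log\sigma^2$. The hard instances use one calculation.

**Lemma 3.** *Suppose that $|y-Xw|^2=\nu n(1-u^\top w)^2+w^\top A_0w$ for all $w$, where $A_0\succeq0$. Then*

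$$
\tfrac1n\,y^\top(I+K)^{-1}y=\frac\nu{1+\nu H},\qquad H=n\,u^\top(I+A_0)^{-1}u=\max_{w\ne0}\frac{n(u^\top w)^2}{w^\top(I+A_0)w}.
$$

**Proof.** We have $y^\top(I+K)^{-1}y=\min_w(|y-Xw|^2+|w|^2)$. Minimizing subject to $u^\top w=s$ leaves $\nu n(1-s)^2+ns^2/H$. Now minimize over $s$. ∎

**Theorem 1.**

(a) *If $m\ge C\sqrt n$, the weights in Algorithm 1 can be chosen so that $|\mathbb E\ell-\mathcal L|\le\varepsilon/3$ and $|\ell|\le e^{CR}$ on every instance.*

(b) *If $m\le c\sqrt n$, then $V^*=\infty$. For all $m$, $V^*\ge ce^{cR}$. Both claims hold even if the loss may read the indices and inputs of its batch, and need only be accurate for RBF kernels on the real line.*

**Proof of (a).** Take $\tau=(c_0/R)^2$ in Lemma 1. Choose $c_0$ so small that $\tau\le\varepsilon/16$ and $(d+1)\tau\le1/(8R)$. Then $d\le CR$.

Write $\pi_j(t)=e^{-nt}(nt)^j/j!$, so that $e^{-tK}=\sum_j\pi_j(t)(I-K/n)^j$. Define

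$$
\hat f(t)=\sum_{j<m}\pi_j(t)\,y_{j+1}\xi_{j+1},\qquad\hat h(t)=\sum_{j<m}\pi_j(t)\Big(1-\tfrac1n\sum_{i\le j}s_i\Big).
$$

We have $0\preceq I-K/n\preceq I$. By Lemma 2, for $nt\le m/8$ both biases are therefore at most $\sum_{j\ge m}\pi_j(t)\le e^{-m/2}$.

Let $\ell$ be the averaged version of the sum in Lemma 1, with $\hat f,\hat h$ in place of $f,h$. It has the form in Algorithm 1. Its bias is at most $\varepsilon/4+e^{CR-m/2}$, which is at most $\varepsilon/3$ when $m\ge C\sqrt n$.

Clearly $|\hat h|\le2$. The averages of the $\pi_j$ over an interval of length $\tau$ sum to at most one. Each is at most $1/(n\tau)$, because $\int_0^\infty\pi_j=1/n$. By Cauchy–Schwarz and Lemma 2, each average of $\hat f$ is at most $1+\sqrt{m/(n\tau)}\le CR$ in absolute value. Hence $|\ell|\le e^{CR}$.

**Proof of (b).** Let $\varphi$ be the feature map of $k(x,x')=e^{-(x-x')^2/2}$, and put $\delta=\sqrt{2/n}$. Place $\lfloor n/4\rfloor$ points at $\delta$ with target $1$, and equally many at $-\delta$ with target $-1$. The remaining points are *switches* with target $0$. Each is located at $0$ (off) or at $1$ (on).

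The rank of $K$ is at most four, so the determinant contributes $o(1)$ to $\mathcal L$. Lemma 3 applies with $\nu=1/2+o(1)$ and $u=(\varphi(\delta)-\varphi(-\delta))/2$. Here $A_0$ is the sum of the outer products of the switch features and of $\nu n\,u'u'^\top$, where $u'=(\varphi(\delta)+\varphi(-\delta))/2$.

If all switches are off, then $A_0u=0$, so $H=n|u|^2=2+o(1)$. Otherwise $A_0\succeq\varphi(1)\varphi(1)^\top$, and

$$
H\le n|u|^2-\tfrac n2\big(u^\top\varphi(1)\big)^2=2-1/e+o(1).
$$

Thus $\mathcal L=1/4+o(1)$ in the first case, and $0.275\le\mathcal L\le1/2+o(1)$ in the second.

Turn the switches on independently with probability $\theta$, and let $q(\theta)$ be the expected loss. A batch contains at most $m$ switches, so $q$ is a polynomial of degree at most $m$. It satisfies

$$
|q|\le1\ \text{on }[0,1],\qquad q(10/n)-q(0)\ge0.02.\tag{3}
$$

Markov's inequality states that a polynomial of degree $D$, bounded by $M$ on an interval of length $a$, has derivative at most $2D^2M/a$ there. With (3), this gives $m\ge c\sqrt n$.

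Now suppose that $\mathbb E\ell^2\le V$ on all these datasets. Let $s=\max(10,\log V)$. We show that $s\ge cR$. If $s>m/2$, this follows from $m\ge c\sqrt n$. Otherwise put $\theta_0=s/m\in[10/n,1/2]$. A change of measure on the switches in the batch and Cauchy–Schwarz give, for complex $\theta$ with $|\theta-\theta_0|\le2\theta_0$,

$$
|q(\theta)|\le\sqrt V\Big(1+\frac{|\theta-\theta_0|^2}{\theta_0(1-\theta_0)}\Big)^{m/2}\le e^{5s}.
$$

This disc contains the Bernstein ellipse of parameter $2$ for $[0,\theta_0]$. Truncating the Chebyshev expansion on that interval at degree $D$ therefore has error at most $2e^{5s}2^{-D}$ (Trefethen, 2013, Theorem 8.2). For $D=\lceil10s\rceil$, the error is below $10^{-3}$. Markov's inequality and (3) now give $n\le CD^2/\theta_0\le Csm$.

This proves the bound on $V$ for large $R$. For bounded $R$, (3) already gives $V\ge10^{-4}$. ∎

## Appendix C. Fully stochastic training

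### C.1 Determinant averaging

**Lemma 4.** *Let $K\succeq0$ with $K_{ii}\le2$. Let $1\le r\le m$, $0<t\le r/(8R)$ and $\beta\in(0,1)$. Put*

$$\eta=e^{-m/4}+(\beta T)^{-1/2},\qquad\Delta=(300m/r)^r\eta.$$

*If $\Delta\le1$, Algorithm 2 returns $\operatorname{tr}e^{-tK}$ within $\Delta$, with probability at least $1-\beta$.*

**Proof.** We first prove (1), with $p=t/r$. Let $A=X^\top X$, and let $\Pi=\Pi_J$ be the product from Lemma 2 for $J\sim\mathrm{Poisson}(np)$ independent points. By (2) and $\det(I+L_B)=1$,

$$\det(I+L_B-zK_B)=\det(I-z(I-\Pi)).$$

On the $k$-th exterior power of the feature space, define

$$
D_k(M)(u_1\wedge\dots\wedge u_k)=\sum_iu_1\wedge\dots\wedge Mu_i\wedge\dots\wedge u_k.
$$

This is linear in $M$. Since $v\wedge v=0$, we have $\wedge^k(I-vv^\top)=I-D_k(vv^\top)$. Independence then gives

$$
\mathbb E\wedge^k\!\Pi=\mathbb E\,(I-D_k(A)/n)^J=e^{-pD_k(A)}=\wedge^ke^{-pA}.
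$$

The determinant of $(1-z)I+z\Pi$ is a linear combination of the traces of $\wedge^k\Pi$. Also, $A$ and $K$ have the same nonzero eigenvalues. This proves (1).

Write $Z=I-e^{-pK}$, $F(z)=\det(I-zZ)$ and $\rho=r/(2m)\le1/2$. The eigenvalues of $Z$ lie in $[0,1]$, and their sum is at most $2np\le m/4$. Thus $|F|\ge e^{-r}$ on $|z|\le\rho$.

Since $|v_i|^2\le2$, the product $\Pi$ is still a contraction. So $I-\Pi$ has norm at most two and rank at most $J$, and the random determinant is at most $(1+2\rho)^J$ on this disc. Discarding $J>m$ introduces a bias of at most

$$\mathbb E[2^J;J>m]\le2^{-m}\,\mathbb E4^J\le e^{-m/4}.$$

The retained polynomials are bounded by $e^r$. With probability at least $1-\beta$, the root mean square of $\widehat F-\mathbb E\widehat F$ on $|z|=\rho$ is therefore at most $e^r(\beta T)^{-1/2}$. By Cauchy's formula, on $|z|\le\rho/2$ we then have

$$|\widehat F/F-1|\le2e^{2r}\eta\le\tfrac12,\qquad|\log(\widehat F/F)|\le4e^{2r}\eta.$$

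Since $\log F=-\sum_kz^k\operatorname{tr}Z^k/k$, Cauchy's estimates give

$$|\hat\mu_k-\operatorname{tr}Z^k|\le4ke^{2r}(4m/r)^k\eta.$$

Finally, $e^{-tK}=(I-Z)^r$. The total error is at most $4r\,2^re^{2r}(4m/r)^r\eta\le\Delta$. ∎

### C.2 Instances that differ around a cycle

Call an instance *simple* if $\nu n\ge0.99n$ points have a common feature $u$ and target $1$, and all others have target $0$. Lemma 3 and $\log\det(I+K)\le\operatorname{tr}K$ give

$$
0\le\mathcal L-\frac\nu{1+\nu H}\le1-\nu+|u|^2.\tag{4}
$$

**Lemma 5.** *Suppose that two simple instances have the same $\nu$, and that their objectives differ by more than $2\varepsilon$ and have midpoint in $[1/4,9/10]$. If the laws of $(K_B,y_B)$ are within total variation distance $\kappa$, then $T^*\ge1/(3\kappa)$.*

**Proof.** Add the competing kernel $K'=s\,yy^\top/n$. Its objective is $\nu/(1+s\nu)+n^{-1}\log(1+s\nu)$, which equals the midpoint for some $s\in[0,10]$. Its batch matrix is a function of $y_B$, so it reveals nothing more. A successful algorithm must choose differently on the two instances. Hence $T\kappa\ge1/3$. ∎

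**Lemma 6.** *If $3\le k\le\min\{\sqrt R/2,\ (n/200)^{1/3}\}$, then $T^*\ge2^k/3$. If also $m<k$, then $T^*=\infty$.*

**Proof.** Let $\mathbf e_1,\dots,\mathbf e_k$ be orthonormal. Define the *edges* $g_j=(\mathbf e_j-\mathbf e_{j+1})/\sqrt2$ for $j<k$. Let $g_k=(\mathbf e_k-\mathbf e_1)/\sqrt2$ in the first instance, and $g_k=(\mathbf e_k+\mathbf e_1)/\sqrt2$ in the second.

For each edge, include $k^2$ points with feature $g_j$ and $k^2$ with feature $-g_j$, all with target $0$. The other points have feature $u=\sqrt{k/n}\,\mathbf e_1$ and target $1$.

In the first instance, $A_0$ annihilates the all-ones vector, so $H\ge1$. In the second, $2w_1=\sqrt2\sum_jg_j^\top w$. Cauchy–Schwarz gives $4w_1^2\le w^\top A_0w/k$, so $H\le1/4$. By (4), the objectives lie in $[0,0.52]$ and $[0.79,1.02]$.

Consider the event that $j$ is the first edge absent from the batch. Negating $\mathbf e_{j+1},\dots,\mathbf e_k$ is an isometry. It maps the points outside edge $j$ in one instance bijectively to those in the other, preserving targets and edge numbers. The two batch laws therefore agree on this event.

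The probability of meeting every edge is at most $(2k^2/R)^k\le2^{-k}$, and it is zero if $m<k$. Apply Lemma 5. ∎

### C.3 Instances that differ in their cluster sizes

**Lemma 7.** *For every large integer $d$, there are multisets $S_+,S_-$ of integers in $[0,d^{27}]$, with a common cardinality $N\le d^{17}$ and equal sums, such that:*

(i) *The polynomial $Q(z)=\sum_{b\in S_+}z^b-\sum_{b\in S_-}z^b$ satisfies $|Q(e^{-\zeta})|\le e^{-d}$ whenever $\operatorname{Re}\zeta\ge d|\zeta|^2$.*

(ii) *As $d\to\infty$, the sums $\sum_{b\in S_\pm}(1+b)^{-1}$ converge to*

$$
H_+=\sum_{j\in2\mathbb Z}\frac1{1+j^2}=1.712\ldots,\qquad H_-=\sum_{j\in2\mathbb Z+1}\frac1{1+j^2}=1.440\ldots
$$

**Proof.** The power sums of orders $0,\dots,d-1$ of a subset of $\{0,\dots,d^3-1\}$ take at most $(d^{3d}+1)^d<2^{d^3}$ joint values. So two distinct subsets share them. Subtract their generating polynomials and divide by the lowest term. We obtain a polynomial $U$ of degree below $d^3$, with coefficients in $\{0,\pm1\}$, with $U(0)=1$, and with a zero of order at least $d$ at $1$. For $\operatorname{Re}\zeta\ge0$, Taylor's theorem gives

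$$|U(e^{-\zeta})|\le d^3\min\{1,(d^3|\zeta|)^d\}.$$

Define

$$
Q(z)=U(z^{d^8})\sum_{|j|\le d^{13}}(-1)^jz^{j^2}.
$$

Expand without cancelling, and let $S_\pm$ be the exponents of the terms with sign $\pm$. The size bounds are immediate. The cardinalities and sums agree because $Q(1)=Q'(1)=0$.

The nonconstant terms of $U$ contribute at most $d^3\sum_{j\in\mathbb Z}(d^8+j^2)^{-1}=O(1/d)$ to the sums in (ii). This proves (ii).

For (i), suppose first that $|\zeta|\le d^{-12}$. Then $|Q(e^{-\zeta})|\le d^{17}d^{-d}\le e^{-d}$.

Otherwise $\operatorname{Re}\zeta\ge d^{-23}$. Extending the sum over $j$ to all integers then changes it by at most $2d^{23}e^{-d^3}$. Jacobi's theta transformation gives

$$
\sum_{j\in\mathbb Z}(-1)^je^{-j^2\zeta}=\sqrt{\pi/\zeta}\,\sum_{k\in\mathbb Z}e^{-\pi^2(k+1/2)^2/\zeta}.
$$

Since $\operatorname{Re}(1/\zeta)\ge d$, this is $O(d^6e^{-\pi^2d/4})$. Multiplying by $|U|\le d^3$ proves (i). ∎

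Lemma 7 controls statistics that involve few clusters. Statistics that involve many could still separate $S_+$ from $S_-$. We suppress them with padding that is common to both instances.

**Lemma 8.** *If $C\le R\le n^c$, then $T^*\ge c\exp\big(c\min\{R,\sqrt{R\log n}\}\big)$.*

**Proof.** Set

$$
\lambda=10^{-5}\min\{R,\log n\},\quad P=\lceil e^\lambda\rceil,\quad r=\Big\lfloor\sqrt{R/(200\lambda)}\Big\rfloor,\quad d=\Big\lfloor\frac R{32r}\Big\rfloor.
$$

Choose the constants in the hypothesis so that $R$ is large and $R^{200}\le P$. Then $r\ge16$ and $6\lambda r\le d\le R$. Take $S_\pm$ and $N$ from Lemma 7. Put $\Lambda=d^{27}$ and $M=N\Lambda dP$. Note that $N\Lambda d\le P^{1/4}$.

*The instances.* A cluster of size $b\ge0$ has its own orthonormal basis vector. It consists of $b$ points with that feature and target $0$. Instance $\pm$ has $M$ clusters for each element of $S_\pm$, of that size. Both instances also have $NP$ padding clusters of each size $1,\dots,\Lambda$.

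This uses the same number of points in both instances, at most $2P^3=o(n)$. All other points have target $1$. Their feature $u$ is $(nM)^{-1/2}$ times the sum of all the basis vectors, including those of empty clusters.

Then $|u|^2\le2N/n$ is the same in both instances, and

$$H=\sum_{b\in S_\pm}(1+b)^{-1}+O(1/d).$$

By (4), the objectives approach $1/(1+H_+)=0.368\ldots$ and $1/(1+H_-)=0.409\ldots$. It remains to compare the batch laws.

*Reduction to histograms.* Keep each point independently with probability $p=2/R$. At least $m$ points survive with probability at least $1/2$. Conditioning on this event and keeping a random $m$ of them produces a batch, and at most doubles the distance between the two laws.

The observed matrix and targets are generated in the same way in both instances from two independent statistics. One is the number of sampled points with target $1$, whose law is the same in both. The other is the histogram of the nonzero cluster counts.

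We work with signed measures on histograms. Products denote convolution, and $\|\cdot\|$ is the $\ell_1$ norm, which is submultiplicative. Let $G_b$ be the law for one cluster of size $b$, so that $G_0=1$. Put

$$W=\prod_{b=1}^\Lambda G_b^P,\qquad Y_\pm=\prod_{b\in S_\pm}G_b.$$

The histogram laws are $W^NY_\pm^M$. By telescoping, their distance is at most $M\|W^N(Y_+-Y_-)\|$.

*High orders.* The likelihood ratio of $\mathrm{Bin}(b-1,p)$ to $\mathrm{Bin}(b,p)$ is at most $1/(1-p)\le2$, so its variance is at most one. Placing one $\mathrm{Bin}(b-1,p)$ draw at random among $P$ draws from $\mathrm{Bin}(b,p)$ averages $P+1$ independent copies of this ratio. Hence

$$\|(G_b-G_{b-1})G_b^P\|\le P^{-1/2}.$$

Consequently $\psi_b=(G_b-1)W$ satisfies $N\|\psi_b\|\le N\Lambda P^{-1/2}\le P^{-1/4}$. Let $E_k^\pm$ be the $k$-th elementary symmetric polynomial in $(\psi_b)_{b\in S_\pm}$. Then

$$
W^NY_\pm=\prod_{b\in S_\pm}(W+\psi_b)=\sum_{k=0}^NW^{N-k}E_k^\pm,\qquad\|E_k^\pm\|\le P^{-k/4}.
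$$

The terms with $k>r$ contribute at most $2P^{-r/4}$ to the difference.

*Low orders.* Let $1\le j\le r$. The signed measure

$$\sum_{b\in S_+}\mathrm{Bin}(b,p)^{\otimes j}-\sum_{b\in S_-}\mathrm{Bin}(b,p)^{\otimes j}$$

has generating function $Q\big(\prod_{i\le j}(1-p+pz_i)\big)$. For $|z_i|=1$, write $1-p+pz_i=e^{-\zeta_i}$ with the principal logarithm. The identity $|1-p+pz_i|^2=1-p(1-p)|1-z_i|^2$ and the smallness of $p$ give

$$\operatorname{Re}\zeta_i\ge\tfrac p4|1-z_i|^2,\qquad|\zeta_i|\le2p|1-z_i|.$$

Thus $\zeta=\sum_i\zeta_i$ satisfies $|\zeta|^2\le16rp\operatorname{Re}\zeta\le\operatorname{Re}\zeta/d$. By Lemma 7, Parseval's identity and Cauchy–Schwarz, the signed measure has norm at most $(\Lambda+1)^{j/2}e^{-d}$.

Passing to histograms gives the same bound for $\sum_{S_+}G_b^j-\sum_{S_-}G_b^j$. This difference vanishes for $j=0$. By the binomial theorem, the power sums $p_j^\pm=\sum_{b\in S_\pm}\psi_b^j$ therefore satisfy

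$$\|p_j^+-p_j^-\|\le\eta:=(2\Lambda)^re^{-d}\qquad(j\le r).$$

Newton's identities read $kE_k=\sum_{j=1}^k(-1)^{j-1}E_{k-j}\,p_j$, and every factor on the right has norm at most one. Induction gives $\|E_k^+-E_k^-\|\le k\eta$ for $k\le r$.

*Conclusion.* We have $M\le P^2$, $r^2(2\Lambda)^r\le P^r$ and $e^{-d}\le P^{-3r}$. The distance between the histogram laws is thus at most

$$M\big(r^2\eta+2P^{-r/4}\big)\le3P^{-r/8}\le3e^{-c\sqrt{R\lambda}}.$$

Apply Lemma 5. ∎

### C.4 The number of batches

**Theorem 2.**

(a) *If $m\ge Cn^{1/3}$, a fully stochastic algorithm succeeds on every finite family $\mathcal W$ using at most $e^{C\Phi}\log(2|\mathcal W|)$ batches.*

(b) *If $m\le cn^{1/3}$, then $T^*=\infty$. For all $m$, $T^*\ge ce^{c\sqrt R}$.*

(c) *If $m\ge n^{1-c}$, then $T^*\ge ce^{c\Phi}$.*

**Proof.** For (a), it suffices to estimate one objective within $\varepsilon/3$, with probability $0.9$, from $e^{C\Phi}$ batches. We then take medians of $O(\log(2|\mathcal W|))$ repetitions and return the kernel with the smallest estimate.

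Put $\omega=\log(m^3/n)$, which we may assume exceeds a large constant. If $R<\omega$, then $m>n/(2\log n)$, and we average the loss of Theorem 1(a).

Otherwise let $r=\lceil\sqrt{R/\omega}\rceil\le\min(R,m)$. Apply Lemma 1 with $\tau=(c_0r/R)^2$, where $c_0$ is small enough that $\tau\le\varepsilon/16$ and $d\tau\le r/(8R)$. Since $m=\sqrt R\,e^{\omega/2}$,

$$
d+r\log(300m/r)\le C\sqrt{R\omega}.\tag{5}
$$

We need each $f(j\tau)$ and $h(j\tau)$ to a precision $\delta=e^{-Cd}$. We know that $h(0)=1$, and we estimate $f(0)$ by a sample mean.

For $t=j\tau>0$, run Algorithm 2 on both $K$ and $K+\delta yy^\top/n$. The batch matrices of the second kernel are computable from $K_B$ and $y_B$. The function $s\mapsto\operatorname{tr}e^{-t(K+syy^\top/n)}$ has derivative $-tf(t)$ at zero. By Duhamel's formula, its second derivative is at most $t^2$ in absolute value for $s\ge0$. Trace estimates with error $\delta^2\tau/4$ therefore give $f(t)$ within $\delta$ by a finite difference. They also give $h(t)$ within $\delta$.

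Use Lemma 4 with $\beta=1/(40d)$. By (5), it suffices to have $\eta\le e^{-C\sqrt{R\omega}}$. The term $e^{-m/4}$ is small enough once $\omega$ is large. The other term is small enough for $T=e^{C\sqrt{R\omega}}$, with a larger $C$. A union bound over the $2d$ runs proves (a).

For (b), take the largest admissible $k$ in Lemma 6. It exceeds $m$ when $m\le cn^{1/3}$, and otherwise it is at least a constant multiple of $\sqrt R$. Part (c) is Lemma 8, since $\log(m^3/n)\le2\log n$. For bounded $R$, both bounds reduce to $T^*\ge1$. ∎

The cycle construction also applies to the RBF base kernel.

**Proposition 1.** *Let $k\ge C$, $64k^4\le R$ and $3200k^5\le n$. A fully stochastic algorithm needs at least $2^k/3$ batches to choose between two RBF kernels on $k$-dimensional embeddings. If $m<k$, no number of batches suffices.*

**Proof.** With the edges of Lemma 6, place $16k^4$ points with target $0$ at each of $\pm g_j/k$. Split the others evenly between $\pm\delta\mathbf e_1$, with targets $\pm1$, where $\delta=\sqrt{k/n}$. Put a leftover point, if any, at the origin with target $0$.

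The isometries of Lemma 6 still apply. So the batch laws are within $(32k^4/R)^k\le2^{-k}$, and they coincide if $m<k$. The rank is $O(k)$, so the determinant term is $o(1)$. Lemma 3 applies as in Theorem 1(b).

In the first instance, the function $e^{-|x|^2/2}\sum_ix_i$ is odd, has squared RKHS norm $k$, and vanishes at all edge points. Hence $H\ge e^{-\delta^2}$.

For the second, take a function with $w^\top(I+A_0)w\le1$. Expand the RBF feature map in powers of $x$. For $|x|\le1$, the odd part of the function has the form

$$o(x)=e^{-|x|^2/2}\big(a^\top x+\mathrm{err}(x)\big),\qquad|\mathrm{err}(x)|\le\big(\sinh|x|^2-|x|^2\big)^{1/2}\le|x|^3.$$

The constraint also gives $32k^4\sum_jo(g_j/k)^2\le1$. Therefore

$$
2|a_1|\le\sqrt2\,k\sum_j\big(2|o(g_j/k)|+k^{-3}\big)\le\frac1{2\sqrt k}+\frac{\sqrt2}k.
$$

It follows that $H\le\sup k(|a_1|+\delta^2)^2\le1/4$ for large $k$.

Now argue as in Lemma 5, using as the competitor the RBF kernel on the embedding $s\,y_i\mathbf e_1$. Its objective varies continuously from $\nu+o(1)$ at $s=0$ to $o(1)$ at $s=1$. ∎
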